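# Exact Damping Thresholds for EM Reconstruction in the Presence of an Entrywise Bounded Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images are routinely reconstructed from Poisson counts by the EM (Richardson–Lucy) algorithm with a backprojector that is not the adjoint of the projector. Existing results on mismatched splitting methods do not cover this practice, because the Poisson data term has no Lipschitz gradient. We study finite nonnegative projector/backprojector pairs whose entries agree within a factor $e^{\delta}$. For every $\delta>0$, the unmodified algorithm can fail to converge, even on exact data. We therefore damp it by raising the iterate to a power $\alpha<1$ before projecting. Set $\tau=\tanh(\delta/2)$. With suitably vanishing relaxation parameters, the damped algorithm converges globally to a unique equilibrium for all such pairs, all admissible data, and all nonnegative convex penalties if and only if $\alpha\le 1-\tau^2$. For separable penalties, or without a penalty, the exact condition is $\alpha\le 1/(1+\tau^2)$. Without relaxation, we prove global linear convergence at a dimension-free rate under a damping that is asymptotically twice the minimal one as $\delta\to0$. The likelihood is not smoothed and the penalty need not be strongly convex. We also bound the error of the equilibrium.

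**Key words.** Adjoint mismatch, Poisson data, EM algorithm, Richardson–Lucy algorithm, monotone operators, convergence analysis, tomography.

**AMS subject classifications.** 65K10, 47H05, 90C25, 92C55, 94A08

## 1. Introduction

In emission tomography, low-dose X-ray imaging, and fluorescence microscopy, an image has to be estimated from photon counts. A standard approach is to minimize a Kullback–Leibler data term plus a convex penalty. The reference method is the EM algorithm [19], known in deconvolution as the Richardson–Lucy algorithm, together with its penalized and ordered-subset variants [7, 13]. Each iteration applies a projector and its adjoint. The convergence theory is classical [5, 6], and regularized versions are still being developed [16].

The adjoint is often replaced by a cheaper operator. Backprojectors with simplified physics are used in SPECT [14, 22], and unmatched kernels are used in microscopy [10]. Zeng and Gullberg [22] examined this practice through the spectrum of the composed operator, and counterexamples for unmatched pairs appear in [21]. We know of no global convergence theorem for the mismatched EM algorithm.

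More is known for data terms with a Lipschitz gradient. Linear iterations are analyzed in [9] and stabilized by a shift in [8]. Proximal gradient and forward-backward-type methods are treated in [3, 4], and recently under semimonotonicity assumptions in [18]. The primal-dual results of [15, 17] require strong convexity on both the primal and the dual side.

Our starting point is the work of Chouzenoux, Contreras, Pesquet, and Savanier [2], which includes a Poisson experiment. Their guarantee replaces the data term by its Moreau envelope of parameter $\varepsilon$. It also requires a primal strong monotonicity constant at least equal to the squared norm of the mismatch divided by $4\varepsilon$. This requirement diverges as the smoothing is removed. The obstacle is real: no Tikhonov weight can make the unsmoothed mismatched gradient monotone in general (section 5.1).

This paper shows that a multiplicative modification succeeds, and determines exactly how much of it is needed. We assume that the entries of the backprojector and of the adjoint agree within a factor $e^\delta$. This covers quantized weights and omitted attenuation factors, but not pairs with different sparsity patterns, such as the pair used in the experiments of [2]. Before each projection, the iterate $x$ is replaced by $w^{1-\alpha}x^\alpha$, where $w$ is a positive reference image. With $\tau=\tanh(\delta/2)$, we prove global convergence to a unique equilibrium in the following cases.

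| Relaxation | Nonnegative convex penalty | Condition | Additional property |
|---|---|---|---|
| vanishing | arbitrary | $\alpha\le1-\tau^2$ | optimal for every $\delta$ |
| vanishing | separable or zero | $\alpha\le1/(1+\tau^2)$ | optimal for every $\delta$ |
| none | arbitrary | $\alpha(1+\chi)<1$ | linear rate $\alpha(1+\chi)$ |

Here $\chi=\sinh^2\delta/(1+e^{-2\delta})$. As $\delta\to0$, the required damping $1-\alpha$ is asymptotic to $\delta^2/4$ in the first two rows and to $\delta^2/2$ in the third. It does not depend on the dimension or on the count level. For instance, $\alpha=0.99$ suffices without relaxation when $\delta=0.1$.

Geometric shrinkage toward a prior image appears, without mismatch, in Byrne's regularized multiplicative algorithms [1]. The matched, unpenalized case of our linear rate parallels Zhang's result on proportional response dynamics [23]. What is new is the control of the mismatch and the two exact thresholds.

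Section 2 states the problem. Section 3 proves the linear rate and the error bounds. Section 4 establishes convergence up to the thresholds, also for ordered subsets and for the primal-dual method used in [2]. Section 5 gives the counterexamples.

## 2. Preliminaries

### 2.1. Notation and background

Let $\mathcal P=]0,+\infty[^J$, and let $\mathbf 1$ denote a vector of ones. Products, quotients, powers, logarithms, and inequalities between vectors are componentwise. We set

$$\mathrm{KL}(a,b)=\sum_i\Big(a_i\log\frac{a_i}{b_i}-a_i+b_i\Big),\qquad \eta(t)=t-1-\log t\ge0,$$

with the usual conventions at zero.

The class of proper lower semicontinuous convex functions on $\mathbb R^J$ is $\Gamma_0(\mathbb R^J)$. The subdifferential of such a function is monotone and has a closed graph. A function is *separable* if it has the form $\sum_j\varphi_j(x_j)$. An operator $F$ is *strictly monotone* if $\langle F(x)-F(y),x-y\rangle>0$ whenever $x\ne y$.

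### 2.2. Problem statement

Let $R\in[0,+\infty[^{I\times J}$ be a projector and $p\in[0,+\infty[^I$ the data. A point of $\mathcal P$ minimizes $\mathrm{KL}(p,Rx)+\varphi(x)$ over $x\ge0$ when

$$0\in R^\top\big(\mathbf 1-p/Rx\big)+\partial\varphi(x).\tag{2.1}$$

In place of $R^\top$, we are given a backprojector $B\in[0,+\infty[^{J\times I}$. We set $s=B\mathbf 1$ and $V=B^\top$. The matrix $V$ is used only in the analysis. The following assumption holds throughout, unless stated otherwise.

**Assumption 2.1.**

(i) $e^{-\delta}R\le V\le e^{\delta}R$ entrywise, for some $\delta>0$.

(ii) $R$ has no zero row, and $Bp\in\mathcal P$.

(iii) $\varphi\in\Gamma_0(\mathbb R^J)$ is nonnegative, and its domain meets $\mathcal P$.

Data satisfying (ii) are called *admissible*: every pixel lies on a ray with a positive count.

Fix $w\in\mathcal P$ and $\alpha\in]0,1]$. For $x\in\mathcal P$, define

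$$z(x)=w^{1-\alpha}x^\alpha,\qquad M(x)=z(x)\,B\Big(\frac{p}{Rz(x)}\Big),\qquad F(x)=s-\frac{M(x)}{x}.\tag{2.2}$$

An *equilibrium* is a point $\widetilde x\in\mathcal P$ such that

$$0\in F(\widetilde x)+\partial\varphi(\widetilde x).\tag{2.3}$$

For $\alpha=1$, this is (2.1) with $B$ in place of $R^\top$.

**Notation 2.2.** We set $\tau=\tanh(\delta/2)$ and $\chi=\sinh^2\delta/(1+e^{-2\delta})$. Given a base point $\widetilde x\in\mathcal P$, let $\widetilde z=z(\widetilde x)$ and, for each ray $i$ and each $h\in\mathbb R^J$,

$$a_i=p_i\frac{(V\widetilde z)_i}{(R\widetilde z)_i},\qquad \mathsf E_ih=\frac{(V(\widetilde zh))_i}{(V\widetilde z)_i},\qquad \mathsf E_i'h=\frac{(R(\widetilde zh))_i}{(R\widetilde z)_i}.$$

Both $\mathsf E_i$ and $\mathsf E_i'$ are expectations over the pixel index. Let $c_{ij}=R_{ij}/V_{ij}\in[e^{-\delta},e^\delta]$, with $0/0=1$. Then $\mathsf E_i'h=\mathsf E_i(c_ih)/\mathsf E_ic_i$.

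For $x\in\mathcal P$, set

$$r=x/\widetilde x,\qquad t=r^\alpha,\qquad U_i=\mathsf E_i't.$$

Direct substitution gives, for every $h\in\mathbb R^J$,

$$\langle M(\widetilde x),h\rangle=\sum_ia_i\mathsf E_ih,\qquad \langle M(x),h\rangle=\sum_ia_i\frac{\mathsf E_i(th)}{U_i}.\tag{2.4}$$

## 3. The mismatched EM algorithm

### 3.1. EM algorithm

For $\Theta\in]0,1]$ and $x\in\mathcal P$, let

$$T_\Theta x=\operatorname*{argmin}_{y\in\mathcal P}\ \langle s,y\rangle-\big\langle(1-\Theta)sx+\Theta M(x),\log y\big\rangle+\Theta\varphi(y).$$

The objective is strictly convex and has compact sublevel sets in $\mathcal P$, so $T_\Theta x$ is well defined. Once $M(x)$ has been computed, this subproblem requires no projection or backprojection.

**Mismatched EM iterations:** given $x_0\in\mathcal P$ and relaxation parameters $\Theta_n\in]0,1]$,

$$x_{n+1}=T_{\Theta_n}x_n,\qquad n=0,1,\ldots\tag{3.1}$$

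When $\varphi=0$, we have $T_\Theta x=(1-\Theta)x+\Theta M(x)/s$. If also $\alpha=\Theta_n=1$, then (3.1) is the usual unmatched EM algorithm.

With $\gamma=(1-\Theta)/\Theta$, the point $x^+=T_\Theta x$ is characterized by

$$\gamma s\Big(\mathbf 1-\frac{x}{x^+}\Big)+s-\frac{M(x)}{x^+}+\xi=0,\qquad \xi\in\partial\varphi(x^+).\tag{3.2}$$

Hence the fixed points of $T_\Theta$ are the equilibria.

**Proposition 3.1.** *Let $\alpha<1$. Every point of $\mathcal P$ lies in a compact convex subset of $\mathcal P$ that is invariant under all the maps $T_\Theta$. In particular, an equilibrium exists.*

*Proof.* Fix $y\in\mathcal P\cap\operatorname{dom}\varphi$ and let $\Lambda(x)=\langle s,x-y\log x\rangle$. The sublevel sets of $\Lambda$ are compact convex subsets of $\mathcal P$.

Take the inner product of (3.2) with $x^+-y$. We have

- $(\mathbf 1-x/x^+)(x^+-y)\ge x^+-x-y\log(x^+/x)$,
- $\langle\xi,x^+-y\rangle\ge-\varphi(y)$,
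- $\langle M(x),\mathbf 1\rangle\le e^\delta\|p\|_1$.

Therefore

$$\gamma\big(\Lambda(x^+)-\Lambda(x)\big)+\langle s,x^+\rangle+\langle M(x),y/x^+\rangle\le C:=\varphi(y)+\langle s,y\rangle+e^\delta\|p\|_1.$$

Suppose that $\Lambda(x^+)>\Lambda(x)$. Then $\langle s,x^+\rangle\le C$ and $x^+\ge yM(x)/C$. Since $M(x)\ge(x/\|x\|_\infty)^\alpha M(\mathbf 1)$, it follows that

$$\Lambda(x^+)\le C_1+\alpha\Lambda(x)+\alpha\big(\langle s,y\rangle\log\|x\|_\infty-\langle s,x\rangle\big)\le\alpha\Lambda(x)+C_2,$$

where $C_1$ and $C_2$ do not depend on $x$ or $\Theta$. Thus $\{\Lambda\le\ell\}$ is invariant whenever $\ell\ge C_2/(1-\alpha)$.

On such a set, $T_\Theta$ has a closed graph by (3.2), so it is continuous. Brouwer's theorem gives a fixed point. ∎

### 3.2. Convergence properties of the unrelaxed algorithm

The next lemma explains why the mismatch enters only at second order.

**Lemma 3.2.** *Let $\pi$ and $\sigma$ be probability vectors with the same support, and let $c\in[e^{-\delta},e^\delta]^J$. Set $\rho=\langle\pi,c\rangle/\langle\sigma,c\rangle$ and $\mathcal J=\mathrm{KL}(\pi,\sigma)+\mathrm{KL}(\sigma,\pi)$. Then $\eta(\rho)\le\chi\mathcal J$.*

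*Proof.* Write $c=e^\delta\lambda+e^{-\delta}(\mathbf 1-\lambda)$ with $\lambda\in[0,1]^J$. Let $P=\langle\pi,\lambda\rangle$ and $Q=\langle\sigma,\lambda\rangle$. If $P\in\{0,1\}$, then $Q=P$ and $\rho=1$.

Otherwise, set $X=P(1-Q)$ and $Y=Q(1-P)$, so that $P-Q=X-Y$. The log-sum inequality, followed by the Cauchy–Schwarz inequality for $\int_Y^X u^{-1/2}du$, gives

$$\mathcal J\ge(X-Y)\log(X/Y)\ge4\big(\sqrt X-\sqrt Y\big)^2.$$

Moreover, $\langle\pi-\sigma,c\rangle=2(X-Y)\sinh\delta$. By Cauchy–Schwarz again, $\langle\pi,c\rangle\langle\sigma,c\rangle\ge(\sqrt X+\sqrt Y)^2$. Hence

$$\frac{(\rho-1)^2}{\rho}\le4\big(\sqrt X-\sqrt Y\big)^2\sinh^2\delta\le\mathcal J\sinh^2\delta.$$

If $\rho\le1$, then $-\log\rho\le(\rho^{-1}-\rho)/2$, so $\eta(\rho)\le(\rho-1)^2/(2\rho)$. If $\rho\ge1$, then $\log\rho\ge2(\rho-1)/(\rho+1)$, so $\eta(\rho)\le(\rho-1)^2/(\rho+1)$. Since $\rho\le e^{2\delta}$, in both cases

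$$\eta(\rho)\le\frac1{1+e^{-2\delta}}\,\frac{(\rho-1)^2}{\rho}.\qquad∎$$

Given an equilibrium $\widetilde x$, define

$$\mathcal D(x)=\sum_jM_j(\widetilde x)\,\eta(x_j/\widetilde x_j)=\sum_ia_i\mathsf E_i\eta(r).$$

When $\varphi=0$, this equals $\mathrm{KL}(s\widetilde x,sx)$. The following estimate extends the classical inequality of [5, 6] to penalties and mismatched pairs.

**Proposition 3.3.** *Let $\alpha\in]0,1]$, let $\widetilde x$ be an equilibrium, and let $x\in\mathcal P$. With $\rho_i=\mathsf E_it/U_i$,*

$$\mathcal D(T_1x)\le\sum_ia_i\big(\log\mathsf E_it-\mathsf E_i\log t+\eta(\rho_i)\big).\tag{3.3}$$

*Proof.* Let $b=T_1x/\widetilde x$. By (2.3), (3.2), and the monotonicity of $\partial\varphi$,

$$\langle M(\widetilde x),b-\mathbf 1\rangle+\langle M(x),\mathbf 1/b-\mathbf 1\rangle\le0.$$

By (2.4), this reads

$$\sum_ia_i\Big(\mathsf E_ib-1+\mathsf E_i\frac{t}{U_ib}-\rho_i\Big)\le0.$$

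Now use $t/(U_ib)\ge1+\log t-\log U_i-\log b$ and $\log U_i=\log\mathsf E_it-\log\rho_i$. ∎

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and that $q:=\alpha(1+\chi)<1$. Then there is a unique equilibrium $\widetilde x$. For every $x_0\in\mathcal P$, iteration (3.1) with $\Theta_n\equiv1$ converges to $\widetilde x$, and*

$$\mathcal D(x_{n+1})\le q\,\mathcal D(x_n)\qquad(n\in\mathbb N).$$

*Proof.* Let $\widetilde x$ be an equilibrium given by Proposition 3.1. Fix $x\in\mathcal P$ and a ray $i$. The function

$$K(u)=\log\mathsf E_ir^u-u\,\mathsf E_i\log r$$

is convex, with $K(0)=K'(0)=0$. The first two terms of the summand in (3.3) add up to $K(\alpha)$.

Let $\pi$ be the probability vector defining $\mathsf E_i$, and let $\sigma=\pi t/\mathsf E_it$. Then $\rho_i=\langle\pi,c_i\rangle/\langle\sigma,c_i\rangle$ and $\mathcal J=\langle\sigma-\pi,\log t\rangle=\alpha K'(\alpha)$.

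Set $\beta=\chi\alpha/(1-\alpha)$, which is less than $1$. Lemma 3.2 and the convexity of $K$ give

$$\eta(\rho_i)\le\chi\alpha K'(\alpha)\le\beta\big(K(1)-K(\alpha)\big).$$

Since $K(\alpha)\le\alpha K(1)$,

$$K(\alpha)+\eta(\rho_i)\le\big((1-\beta)\alpha+\beta\big)K(1)=qK(1)\le q\,\mathsf E_i\eta(r).$$

Summing with the weights $a_i$ yields $\mathcal D(T_1x)\le q\mathcal D(x)$. Convergence and uniqueness follow. ∎

**Remark 3.5.**

(i) If $\delta<1$, the choice $\alpha=1-\delta^2$ satisfies $q<1$, because $1-\delta^2<\cosh^{-2}\delta<(1+\chi)^{-1}$.

(ii) Two weaker statements survive without Assumption 2.1(i). First, $\|\log M(x)-\log M(y)\|_\infty\le2\alpha\|\log x-\log y\|_\infty$. Hence the unpenalized, unrelaxed algorithm converges whenever $\alpha<1/2$. Second, (3.3) holds as soon as $V$ has no zero row and an equilibrium exists. If $Vz/Rz\in[e^{-\varepsilon},e^\varepsilon]^I$ at $z=\widetilde z$ and at every $z=z(x_n)$, it gives

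$$\mathcal D(x_{n+1})\le\alpha\mathcal D(x_n)+e^\varepsilon\eta(e^{2\varepsilon})\|p\|_1.$$

### 3.3. Error incurred by the mismatch

The damping acts as an additional penalty. For $y\ge0$, define

$$\Phi(y)=\alpha\varphi(y)+\langle s,\alpha y+(1-\alpha)w-z(y)\rangle\ge0.$$

**Proposition 3.6.** *Let $\widetilde x$ be an equilibrium. For every $y\ge0$,*

$$e^{-\delta}\mathrm{KL}(p,R\widetilde z)+\Phi(\widetilde x)\le e^\delta\Big(\mathrm{KL}(p,Rz(y))+(e^{2\delta}-1)\|p-Rz(y)\|_1+\eta(e^{2\delta})\|p\|_1\Big)+\Phi(y).$$

*In particular, if $\varphi=0$, $\alpha\ge1/2$, and $p=R\overline x$ with $\overline x\ge0$, then*

$$\mathrm{KL}(p,R\widetilde z)\le e^{2\delta}\eta(e^{2\delta})\|p\|_1+e^\delta(1-\alpha)\Big\langle s,\frac{(\overline x-w)^2}{w}\Big\rangle.\tag{3.4}$$

*Proof.* Let $\lambda=V\widetilde z/R\widetilde z\in[e^{-\delta},e^\delta]^I$, so that $a=\lambda p$. Up to a constant, $\mathrm{KL}(a,Vz(y))+\Phi(y)$ equals

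$$-\langle a,\log Vz(y)\rangle+\alpha\langle s,y\rangle+\alpha\varphi(y).$$

This function is convex. Its subdifferential at $\widetilde x$ is $\alpha(F(\widetilde x)+\partial\varphi(\widetilde x))$, so $\widetilde x$ minimizes it.

At $\widetilde x$, we have $\mathrm{KL}(a,V\widetilde z)\ge e^{-\delta}\mathrm{KL}(p,R\widetilde z)$. At $y$, set $Y=Rz(y)$ and write $(Vz(y))_i=\lambda_ie^{\theta_i}Y_i$ with $|\theta_i|\le2\delta$. Then

$$\mathrm{KL}\big(a_i,(Vz(y))_i\big)=\lambda_i\Big(\mathrm{KL}(p_i,Y_i)+(Y_i-p_i)(e^{\theta_i}-1)+p_i\eta(e^{\theta_i})\Big),$$

which gives the first inequality.

For (3.4), let $u=\overline x/w$ and $y=wu^{1/\alpha}$, so that $z(y)=\overline x$. With $k=(1-\alpha)/\alpha\le1$, we have $u^k\le1+k(u-1)$. Consequently $\alpha u^{1/\alpha}+1-\alpha-u\le(1-\alpha)(u-1)^2$, which bounds $\Phi(y)$. ∎

When $1-\alpha=O(\delta^2)$, the residual (3.4) is $O(\delta^2)$. A deterministic method cannot improve this order without a number of projections proportional to the image size. The proof uses the standard device of hiding a perturbation orthogonally to the queries (see, e.g., [11]).

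**Proposition 3.7.** *Let $\delta>0$. Consider a deterministic algorithm that knows $B$ and $p$, evaluates $R$ at no more than $J/2-1$ vectors, and returns $\widehat x\ge0$. There is an instance of Assumption 2.1 with $\varphi=0$, $w=\mathbf 1$, $p=R\overline x$, $\|p\|_1=2$, and $\langle s,(\overline x-w)^2\rangle\le6$, on which*

$$\mathrm{KL}(p,R\widehat x)\ge(1-e^{-\delta})^2.$$

*Proof.* Let $I=2$, $\beta=1-e^{-\delta}$, $p=(1+\beta,1-\beta)$, and $V_{ij}=1/J$. For $\sigma\in[-1,1]^J$, let $R_\sigma$ have rows $(\mathbf 1\pm\beta\sigma)/J$.

Run the algorithm on $R_0$. Let $\sigma$ be an extreme point of the set of vectors in $[-1,1]^J$ orthogonal to all the queries and to $\widehat x$. At least $J/2$ of its entries equal $\pm1$. After a change of sign, the set $A=\{j:\sigma_j=1\}$ has at least $J/4$ elements.

Let $\overline x$ equal $J/|A|$ on $A$ and zero elsewhere. Then $R_\sigma\overline x=p$ and $\langle s,(\overline x-w)^2\rangle=2(J/|A|-1)\le6$. The algorithm returns the same $\widehat x$ on $R_\sigma$, and the two entries of $R_\sigma\widehat x$ are equal. Hence $\mathrm{KL}(p,R_\sigma\widehat x)\ge\mathrm{KL}(p,\mathbf 1)\ge\beta^2$. ∎

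## 4. The mismatched relaxed EM algorithm

### 4.1. Properties of the damped operator

**Proposition 4.1.** *If $\alpha\le1-\tau^2$, then $F$ is strictly monotone on $\mathcal P$.*

*Proof.* Take any base point $\widetilde x\in\mathcal P$ and any direction $v=\widetilde xh$. Differentiating (2.2) gives

$$\langle F'(\widetilde x)v,v\rangle=\sum_ia_iN_i,\qquad N_i=(1-\alpha)\mathsf E_ih^2+\alpha(\mathsf E_ih)(\mathsf E_i'h).\tag{4.1}$$

Fix $i$ and work in the $L^2$ space of $\mathsf E_i$. Let $\lambda=1/\mathsf E_ic_i=(V\widetilde z)_i/(R\widetilde z)_i$ and $d=\lambda c_i$. Then $\mathsf E_i'h=\langle d,h\rangle$ and $\langle d,\mathbf 1\rangle=1$. Averaging $(e^\delta-c_i)(c_i-e^{-\delta})\ge0$, as in the proof of Kantorovich's inequality, yields

$$\|d\|^2\le2\lambda\cosh\delta-\lambda^2=\cosh^2\delta-(\lambda-\cosh\delta)^2.\tag{4.2}$$

With $e=d/\|d\|$, polarization gives

$$\langle\mathbf 1,h\rangle\langle d,h\rangle=\frac{\|d\|}4\big(\langle\mathbf 1+e,h\rangle^2-\langle\mathbf 1-e,h\rangle^2\big)\ge-\frac{\|d\|-1}2\|h\|^2.$$

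If $\|d\|>1$, equality holds exactly for the multiples of $\mathbf 1-e$. Since $(1+\cosh\delta)/2=1/(1-\tau^2)$,

$$N_i\ge\Big(1-\alpha\frac{1+\|d\|}2\Big)\mathsf E_ih^2\ge\Big(1-\frac\alpha{1-\tau^2}\Big)\mathsf E_ih^2\ge0.\tag{4.3}$$

Integration along segments shows that $F$ is monotone.

Suppose that (4.1) vanishes along a whole segment of direction $v\ne0$. Choose $j$ with $v_j\ne0$, and $i$ with $p_iV_{ij}>0$. Along the segment, $N_i=0$ and $\mathsf E_ih^2>0$. By (4.2) and (4.3), $\lambda=\|d\|=\cosh\delta$ there, and $h$ is a nonzero multiple of $\mathbf 1-e$.

The derivative of $\log\lambda$ in the direction $v$ is $\alpha\langle\mathbf 1-d,h\rangle$. It is nonzero, because $\langle\mathbf 1-d,\mathbf 1-e\rangle=\|d\|-1/\|d\|>0$. This contradicts the constancy of $\lambda$. ∎

For separable penalties, monotonicity can be replaced by a weaker property with nonlinear weights. It rests on a scalar inequality. Set

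$$\nu=\frac{1+\tau^2}{1-\tau^2}>1,\qquad [h]=|h|^\nu\operatorname{sign}h.$$

**Lemma 4.2.** *For all $h,u\in\mathbb R$ and $c\in[e^{-\delta},e^\delta]$,*

$$\tau^{1-\nu}c\,[u]\,(h-u)\le[h]\,(\tau^2h+u).\tag{4.4}$$

*Proof.* We first show that

$$e^\delta y^\nu(1-\tau y)\le\tau+y\qquad(y>0).\tag{4.5}$$

This is clear for $y\ge1/\tau$. For $y<1/\tau$, the expression $\log(\tau+y)-\log(1-\tau y)$ is a convex function of $\log y$. At $y=1$, its value is $\delta$ and its slope is $\nu$. The tangent inequality is (4.5).

Inequality (4.4) is clear if $h=0$ or $u=0$. Otherwise, by homogeneity and symmetry, we may take $h=1$.

- If $u\ge1$, the left side is nonpositive and the right side is positive.
- If $0<u<1$, apply (4.5) with $y=u/\tau$.
- If $u<0$, let $y=-\tau/u$. By (4.5), the left side is at most

$$-\tau e^{-\delta}y^{-\nu}\frac{y+\tau}y\le-\tau\frac{1-\tau y}y=\tau^2+u.\qquad∎$$

**Proposition 4.3.** *Let $\alpha\le1/(1+\tau^2)$ and $\widetilde x\in\mathcal P$. There exist $C^1$ functions $\mu_j\colon]0,+\infty[\to\mathbb R$, with $\mu_j(y)$ of the same sign as $y-\widetilde x_j$, such that $\mu(x)=(\mu_j(x_j))_j$ satisfies*

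$$\langle\mu(x),F(x)-F(\widetilde x)\rangle>0\qquad\text{for every }x\in\mathcal P\setminus\{\widetilde x\}.\tag{4.6}$$

*Proof.* Let $k=(1-\alpha)/\alpha\ge\tau^2$, so that $r=t^{1+k}$. Define

$$h=\frac{t-1}{t+1},\qquad g=\frac{t^k-1}{t^k+1},\qquad u_i=\frac{U_i-1}{U_i+1},\qquad \psi=[h]\frac{t+1}{t^k+1},\qquad \mu(x)=\frac{x\psi}t.$$

The functions $\mu_j$ have the required sign, and they are $C^1$ because $\nu>1$.

We have $h=\tanh(\frac12\log t)$ and $g=\tanh(\frac k2\log t)$. Since $\tanh$ is increasing and strictly concave on $[0,+\infty[$, the quantity $m_j=[h_j](g_j-\tau^2h_j)$ is positive when $t_j\ne1$. It vanishes when $t_j=1$.

Apply (4.4) to $(h_j,u_i,c_{ij})$ and multiply by $(t_j+1)(U_i+1)/(2U_i)$, a factor that is at least $1/2$. The identities

$$h_j-u_i=\frac{2(t_j-U_i)}{(t_j+1)(U_i+1)},\qquad g_j+u_i=\frac{2(t_j^kU_i-1)}{(t_j^k+1)(U_i+1)}$$

give

$$\tau^{1-\nu}\frac{[u_i]}{U_i}\,c_{ij}(t_j-U_i)\le\psi_j\Big(t_j^k-\frac1{U_i}\Big)-\frac{m_j}2.$$

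The left side has zero mean under $\mathsf E_i$, by the definition of $U_i$. Therefore, by (2.4),

$$\langle\mu(x),F(x)-F(\widetilde x)\rangle=\Big\langle\frac\psi t,\ rM(\widetilde x)-M(x)\Big\rangle=\sum_ia_i\mathsf E_i\Big(\psi\Big(t^k-\frac1{U_i}\Big)\Big)\ge\frac12\langle M(\widetilde x),m\rangle.$$

The last quantity is positive unless $x=\widetilde x$. ∎

### 4.2. Convergence properties of the relaxed algorithm

**Theorem 4.4.** *Suppose that Assumption 2.1 holds. Let $(\Theta_n)\subset]0,1[$ be nonincreasing, with $\sum_n\Theta_n=+\infty$ and $\sum_n\Theta_n^2<+\infty$. Suppose that one of the following conditions holds:*

*(i) $\alpha\le1-\tau^2$;*

*(ii) $\varphi$ is separable and $\alpha\le1/(1+\tau^2)$.*

*Then there is a unique equilibrium, and (3.1) converges to it from every $x_0\in\mathcal P$.*

*Both bounds are optimal for every $\delta>0$. For every $\alpha<1$ exceeding either bound, there is a two-pixel instance with at least three equilibria, each of them a fixed point of (3.1). For the second bound, one can take $\varphi=0$.*

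*Proof.* Optimality is proved in sections 5.1 and 5.2.

Let $\widetilde x$ be an equilibrium. In case (i), set $\mu(x)=x-\widetilde x$. In case (ii), take $\mu$ from Proposition 4.3. In both cases, the function

$$G(x)=\langle\mu(x),F(x)-F(\widetilde x)\rangle$$

is continuous, and positive except at $\widetilde x$.

Recall that $-F(\widetilde x)\in\partial\varphi(\widetilde x)$. The monotonicity of $\partial\varphi$ in case (i), and of each $\partial\varphi_j$ in case (ii), gives

$$\langle\mu(x),F(x)+\xi\rangle\ge G(x)\qquad(x\in\mathcal P,\ \xi\in\partial\varphi(x)).\tag{4.7}$$

This proves uniqueness.

By Proposition 3.1, the iterates remain in a compact convex subset of $\mathcal P$. Below, $C$ and $C'$ denote positive constants independent of $n$. Set $\Delta_n=x_{n+1}-x_n$ and $\epsilon_n=\Theta_n/(1-\Theta_n)$. The sequence $(\epsilon_n)$ is nonincreasing, square summable, and not summable.

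For $n\ge1$, $\varphi(x_n)$ is finite. Take the inner product of (3.2) with $\Delta_n$, and use $\langle\xi,\Delta_n\rangle\ge\varphi(x_{n+1})-\varphi(x_n)$ and Young's inequality. This yields

$$\|\Delta_n\|^2\le C\epsilon_n^2+C'\epsilon_n\big(\varphi(x_n)-\varphi(x_{n+1})\big).$$

Since $\varphi\ge0$ and $(\epsilon_n)$ is nonincreasing, the partial sums of the last term are at most $C'\epsilon_1\varphi(x_1)$. Hence

$$\sum_n\|\Delta_n\|^2<+\infty.\tag{4.8}$$

Now consider

$$\mathcal L(x)=\sum_js_j\int_{\widetilde x_j}^{x_j}\frac{\mu_j(y)}y\,dy.$$

This function is $C^2$, and positive except at $\widetilde x$. Take the inner product of (3.2) with $\mu(x_{n+1})$. By (4.7) and the Lipschitz continuity of $M$ on the compact set,

$$\langle\nabla\mathcal L(x_{n+1}),\Delta_n\rangle\le-\epsilon_nG(x_{n+1})+C\epsilon_n\|\Delta_n\|.$$

Taylor's formula then gives

$$\mathcal L(x_{n+1})\le\mathcal L(x_n)-\epsilon_nG(x_{n+1})+e_n,\qquad e_n=C\epsilon_n\|\Delta_n\|+C'\|\Delta_n\|^2.\tag{4.9}$$

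The series $\sum_ne_n$ converges by (4.8). Thus $\mathcal L(x_n)$ converges and $\sum_n\epsilon_nG(x_{n+1})<+\infty$. It follows that $\liminf G(x_n)=0$, so a subsequence tends to $\widetilde x$. Therefore $\mathcal L(x_n)\to0$, and $x_n\to\widetilde x$. ∎

The same thresholds hold for ordered subsets [13], with a vanishing relaxation as in [7].

**Corollary 4.5.** *Write $p=\frac1N\sum_{l=0}^{N-1}p^l$, where $p^l\ge0$ and $Bp^l\in\mathcal P$. For example, $p^l$ may be $N$ times the restriction of $p$ to a subset of rays. Theorem 4.4 remains valid if iteration $n$ uses the data $p^{\,n\bmod N}$ in place of $p$, as far as its uniqueness and convergence statements are concerned.*

*Proof.* Let $M^l$ be defined by (2.2) with the data $p^l$. All sufficiently large sublevel sets of $\Lambda$ are invariant for every $l$, and (4.8) follows as before.

In (4.9), $e_n$ acquires the additional term $\epsilon_nH_{n\bmod N}(x_{n+1})$, where

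$$H_l(x)=\big\langle\mu(x),(M^l(x)-M(x))/x\big\rangle.$$

The functions $H_l$ are Lipschitz on the compact set and sum to zero. The sum of the additional terms over a cycle starting at $n$ is therefore bounded in absolute value by

$$C\epsilon_n\sum_{m=n}^{n+N-1}\|\Delta_m\|+C(\epsilon_n-\epsilon_{n+N}).$$

These bounds are summable, and the individual terms tend to zero. Hence $\sum_ne_n$ still converges, which is all that the proof requires. ∎

### 4.3. Remarks on the mismatched Combettes–Pesquet algorithm

Proposition 4.1 also applies to the forward-backward-forward method that [2] uses for Poisson data. On a positive box, damping replaces both the Moreau envelope and the Tikhonov term.

Let $\varphi=f+g\circ D$, where $D\in\mathbb R^{L\times J}$ and $g$ is convex and finite. Suppose that $f\in\Gamma_0(\mathbb R^J)$ has its domain in a compact box $\mathcal C\subset\mathcal P$. Set

$$\mathscr M(x,u)=\partial f(x)\times\partial g^*(u),\qquad \mathbf Q(x,u)=(F(x)+D^\top u,-Dx).$$

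Let $\vartheta$ be a Lipschitz constant of $\mathbf Q$ on $\mathcal Z=\mathcal C\times\mathbb R^L$.

**Proposition 4.6.** *Let $\alpha\le1-\tau^2$, $\sigma\in]0,1/\vartheta[$, and $\mathbf z_0\in\mathcal Z$. The iteration*

$$\mathbf y_n=(\mathrm{Id}+\sigma\mathscr M)^{-1}(\mathbf z_n-\sigma\mathbf Q\mathbf z_n),\qquad \mathbf q_n=\mathbf y_n-\sigma(\mathbf Q\mathbf y_n-\mathbf Q\mathbf z_n),\qquad \mathbf z_{n+1}=\operatorname{proj}_{\mathcal Z}\mathbf q_n$$

*converges, and its primal limit is the unique equilibrium.*

*Proof.* We follow Tseng [20]. Since $g$ is finite, the sum rule shows that the equilibrium is the primal part of a zero $\mathbf z^*$ of $\mathscr M+\mathbf Q$, and of every such zero. This operator is monotone by Proposition 4.1, and $(\mathbf z_n-\mathbf q_n)/\sigma\in(\mathscr M+\mathbf Q)\mathbf y_n$. Hence

$$\|\mathbf z_{n+1}-\mathbf z^*\|^2\le\|\mathbf z_n-\mathbf z^*\|^2-(1-\sigma^2\vartheta^2)\|\mathbf z_n-\mathbf y_n\|^2.$$

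The sequence is bounded, and its cluster points are zeros because the graph is closed. Taking such a cluster point as $\mathbf z^*$ proves convergence. ∎

## 5. Counterexamples

### 5.1. Example 1: a nonseparable penalty

Let $\alpha>1-\tau^2$, $I=1$, $J=2$, $R=(1,1)$, $V=(e^\delta,e^{-\delta})$, $p=1$, and $w=\mathbf 1$. At the base point $\mathbf 1$, we have $\|d\|=\cosh\delta$ and $e=(e^{-\delta},e^\delta)$. For $h=\mathbf 1-e$, the first two inequalities in (4.3) are equalities. Thus $\langle F'(\mathbf 1)h,h\rangle<0$.

Choose $\sigma>0$ so small that $\mathbf 1\pm\sigma h\in\mathcal P$ and

$$\pm\langle F(\mathbf 1\pm\sigma h)-F(\mathbf 1),h\rangle<0.$$

Let $\varphi(x)=C-\langle F(\mathbf 1),x\rangle$ on the segment joining these two points, and $\varphi=+\infty$ elsewhere. Choose $C$ so that $\varphi\ge0$. The midpoint and both endpoints satisfy (2.3), so the bound in Theorem 4.4(i) is optimal.

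For $\alpha=1$, we have $F'(\lambda\mathbf 1)=\lambda^{-2}F'(\mathbf 1)$. Letting $\lambda\to0$ shows that neither $F+\kappa\,\mathrm{Id}$ nor $F+\kappa\log$ is monotone on $\mathcal P$, however large $\kappa$ is.

### 5.2. Example 2: no penalty and exact data

Let $1/(1+\tau^2)<\alpha<1$, $\varphi=0$, $p=w=\mathbf 1$, and

$$R=\frac12\begin{pmatrix}1+\tau&1-\tau\\1-\tau&1+\tau\end{pmatrix},\qquad B=\frac12\begin{pmatrix}1-\tau&1+\tau\\1+\tau&1-\tau\end{pmatrix}.$$

Assumption 2.1 holds because $(1+\tau)/(1-\tau)=e^\delta$.

The vector $T_1x$ depends only on $y=\frac12\log(x_1/x_2)$. The corresponding log-ratio of $T_1x$ is

$$S(y)=\alpha y+\operatorname{artanh}\big(\tau^2\tanh(\alpha y)\big).$$

The function $S$ is odd, $S'(0)=\alpha(1+\tau^2)>1$, and $S(y)-\alpha y$ is bounded. Hence $S$ has at least three fixed points, and each gives an equilibrium. The bound in Theorem 4.4(ii) is therefore optimal.

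With any relaxation, $y_{n+1}$ lies between $y_n$ and $S(y_n)$. So the iterates never converge to the true image $\mathbf 1$ unless $y_0=0$.

### 5.3. Example 3: the undamped algorithm

**Proposition 5.1.** *Let $\alpha=\Theta_n=1$ and $\varphi=0$. For every $\delta>0$, there is a $3\times3$ instance of Assumption 2.1 with $p=R\mathbf 1$ on which (3.1) fails to converge from every nonconstant $x_0\in\mathcal P$.*

*Proof.* We imitate rock–paper–scissors dynamics [12]. Let $e_1,e_2,e_3$ be unit vectors of the plane with zero sum, and let $\Omega$ be the rotation of angle $5\pi/12$. Set

$$R_{ij}=\tfrac13\big(1+\varepsilon\langle e_i,e_j\rangle\big),\qquad V_{ij}=\tfrac13\big(1-\varepsilon\langle\Omega e_i,e_j\rangle\big).$$

Then $p=s=\mathbf 1$, and Assumption 2.1 holds for small $\varepsilon>0$.

Let $\lambda=x/\|x\|_1$, $\zeta=\sum_j\lambda_je_j$, and $v_i=(1+\varepsilon\langle e_i,\zeta\rangle)^{-1}$. The normalized iteration is

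$$\lambda_j^+=\lambda_j\frac{1+\langle W,e_j\rangle}{1+\langle W,\zeta\rangle},\qquad W=-\varepsilon\,\Omega\,\frac{\sum_iv_ie_i}{\sum_iv_i}=\frac{\varepsilon^2}2\big(\Omega\zeta+O(\varepsilon\|\zeta\|^2)\big).$$

For small $\varepsilon$ and every $\zeta\ne0$, the vector $W$ is nonzero and its angle with $\zeta$ lies in $]\pi/3,\pi/2[$.

In particular, $\langle W,\zeta\rangle\ge0$. The arithmetic–geometric mean inequality gives $\prod_j(1+\langle W,e_j\rangle)\le1$. Hence $\lambda_1\lambda_2\lambda_3$ is nonincreasing. Since it starts below $1/27$, $\zeta$ stays away from zero.

Suppose that $\lambda$ converges. No limiting growth factor can exceed one, so $\langle W,e_j\rangle\le\langle W,\zeta\rangle$ for every $j$ at the limit. However,

$$\max_j\langle W,e_j\rangle\ge\tfrac12\|W\|>\langle W,\zeta\rangle,$$

a contradiction. Since $\|x_n\|_1\ge3e^{-\delta}$ for $n\ge1$, the sequence $(x_n)$ cannot converge either. ∎

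**Remark 5.2.** Such failures are hard to detect in the projections. If $\alpha=\Theta_n=1$, $\varphi=0$, and $p=R\overline x$ with $\overline x\in\mathcal P$, then $\overline x$ is an equilibrium and (3.3) gives

$$\mathcal D(x_{n+1})\le\mathcal D(x_n)-\mathrm{KL}(V\overline x,Vx_n)+\eta(e^{2\delta})\|V\overline x\|_1.$$

The long-run average of $\mathrm{KL}(V\overline x,Vx_n)$ is thus $O(\delta^2)\|p\|_1$ for small $\delta$, whether or not the images converge.

## 6. Conclusion

For an entrywise bounded relative mismatch, we determined the exact damping under which relaxed EM reconstruction converges globally to a unique equilibrium. The threshold differs for general and for separable convex penalties, and both are of second order in the mismatch. For small mismatch, about twice this damping gives a dimension-free linear rate without relaxation.

Two questions remain open. The first is whether the unrelaxed algorithm converges up to the thresholds of Theorem 4.4. The second is whether a sharp theory exists for pairs with different sparsity patterns, for which we have only Remark 3.5(ii).
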